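\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\Trial}{\textnormal{\textsc{Trial}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Superfast Coloring in CONGEST\\ without Pseudorandom Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halld\'orsson and Nolin showed that, for constant $\epsilon>0$ and
$\Delta=\Omega(\log^{1+1/\log^*n}n)$, the vertices or the edges of a graph can
be colored with $(1+\epsilon)\Delta$ colors in $O(\log^*n)$ rounds of \CONGEST,
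with high probability. Their proof compresses samples of colors by means of a
pseudorandom family of sets. We give a simpler proof, in which colors are drawn
independently and sent uncompressed. For vertex coloring, it needs one Chernoff
bound and union bounds. For edge coloring, we add a short argument on random
matchings, which replaces an appeal to the Dubhashi--Grable--Panconesi analysis.
We also recover their $O(\log^4\log n)$-round $(2\Delta-1)$-edge coloring for all
$\Delta$. When $\Delta=O(\log n)$, this last result relies, like the original, on
known shattering and list-coloring algorithms.
\end{abstract}

\section{Introduction}

An algorithm for the \LOCAL model may send messages of any length, whereas in
\CONGEST a link carries $O(\log n)$ bits per round. Randomized coloring is a
natural test of this difference. The fastest \LOCAL algorithms follow Schneider
and Wattenhofer~\cite{SW10} in letting a vertex try up to $\Theta(\log n)$ colors
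at once. In a graph of maximum degree $\Delta$, listing these colors takes
$\Theta(\log n\log\Delta)$ bits.

Halld\'orsson and Nolin~\cite{HN21} overcame this obstacle. Their main result is
that, for constant $\epsilon>0$ and $\Delta=\Omega(\log^{1+1/\log^*n}n)$, both
$(1+\epsilon)\Delta$-vertex coloring and $(1+\epsilon)\Delta$-edge coloring take
$O(\log^*n)=O(\log^*\Delta)$ rounds of \CONGEST, with high probability. They prove
the existence of \emph{representative sets}, a small family of color sets that
imitates a uniform sample, and let each vertex send an index into this family.

We prove the same result without compressing anything. A random partition of the
graph shortens the names of colors to $O(\log\log n)$ bits, so a message can list
$\log n/\log\log n$ of them. Our main observation is that this many suffice,
provided that the last trials use colors that were kept in reserve.

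The proof for vertex coloring (Theorem~\ref{thm:vertex}) consists of two short
lemmas and a count of rounds. It has no set family to construct and no
pseudorandom sample to compare with a uniform one. A single degree-reduction lemma
takes the place of the two in~\cite{HN21}. Since the algorithm never needs to know
which colors are available, it carries over to edges and to distance-2 coloring
with no procedure for sampling available colors. Our $(1+\epsilon)\Delta$-edge
coloring (Theorem~\ref{thm:edge}) also does without the nibble analysis
of~\cite{DGP98} and the slack generation lemma of~\cite{EPS15}. The only results
that we quote for these theorems are the tail bounds in Section~\ref{sec:tools}.

For arbitrary $\Delta$, we recover the bounds in~\cite{HN21} of $O(\log^3\log n)$
rounds for $\lceil(1+\epsilon)\Delta\rceil$-vertex coloring and $O(\log^4\log n)$
rounds for $(2\Delta-1)$-edge coloring (Theorems~\ref{thm:vertex-all}
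and~\ref{thm:edge-all}). Here the case $\Delta=O(\log n)$ uses the same two
external tools as the original. We do not revisit the side results of~\cite{HN21}
on locally sparse graphs and on constant-round coloring with larger palettes.

\subsection{Related Work}

Trying many colors per round, with a number of colors that grows first as a tower
and then geometrically, is due to Schneider and Wattenhofer~\cite{SW10}. The
$O(\log^*n)$-round \CONGEST implementations known to us rely on representative
sets or expander walks~\cite{HN21,FGHKN23}, on representative hash functions or
explicit substitutes for them~\cite{HNT22}, or on shared randomness~\cite{HJ26}.
Several of these also handle list coloring, which we do not address.

The devices that we combine are individually known. Random splitting is standard.
Halld\'orsson, Maus and Nolin~\cite{HMN22} use splitting to control congestion in
a $\poly(\log\log n)$-round edge coloring algorithm. Flin, Ghaffari,
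Halld\'orsson, Kuhn and Nolin~\cite{FGHKN23} reserve colors for their multi-color
trials, which still use representative sets. In a separate step, they pack
$O(\log n/\log\log n)$ short color names into a message. Conflicts are resolved by
identifier in, for example,~\cite{BEPS16,CLP20,HJ26}. The union bound over sets of
neighbors in Lemma~\ref{lem:degree} comes from the last phase of the algorithm
of~\cite{HN21}; we use it for all phases.

For edge coloring, we follow the plan of Dubhashi, Grable and
Panconesi~\cite{DGP98}, as does~\cite{HN21}: color most edges in $O(1)$ rounds and
finish with new colors. Coloring by batches of independent random matchings goes
back to Pippenger and Spencer~\cite{PS89}. We use it in the form familiar from
online edge coloring~\cite{CPW19,SaW21}. Each matching comes from R\"odl's
nibble~\cite{Rodl85}, with equalizing coin flips as in~\cite{AKS97}. We claim no
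novelty for these two arguments, and give them in full because they are short.

\section{Intuition and preliminaries}

\subsection{Why fewer colors are enough}

Suppose that $\Delta=K\log n$, with $K=\log^{1/\log^*n}n$. A message then holds
about $X=\log n/\log\log n$ colors.

This cap does little harm while we reduce the number of uncolored neighbors. If
every vertex tries $x$ colors, then $q$ given vertices all fail with probability
$2^{-\Omega(xq)}$. So only the product $xq$ has to be logarithmic.

The cap matters at the end, when $q=1$. If each color fails with constant
probability, a vertex needs $\Theta(\log\log n)$ rounds to succeed with high
probability. By that time, however, few of its neighbors are uncolored. On a
palette that nobody has used yet, each color therefore fails with probability at
most $1/K$. A round fails with probability at most $K^{-X}=n^{-1/\log^*n}$, and
$O(\log^*n)$ rounds suffice.

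\subsection{Tools and notation}
\label{sec:tools}

The network is a simple graph $G$ on $n$ vertices, with $n$ sufficiently large.
Vertices have distinct $O(\log n)$-bit identifiers, which they exchange at the
start. They know $n$ and an upper bound $\Delta\ge1$ on the degrees. Logarithms
are binary unless a base is shown. The \emph{uncolored degree} of a vertex is its
number of uncolored neighbors.

We fix a constant $\epsilon\in(0,1]$. An event holds \emph{w.h.p.} if it fails with
probability at most $n^{-c}$, for a constant $c$ that we may choose as large as we
like. All other constants may depend on $\epsilon$ and $c$. We take union bounds
over $\poly(n)$ such events without comment.

\begin{lemma}[Chernoff bounds]
Let $Z$ be a binomial random variable and let $0<\delta\le1$. If $\E Z\le\mu$, then
$\Pr[Z>(1+\delta)\mu]\le e^{-\delta^2\mu/3}$. If $\E Z\ge\mu$, then
$\Pr[Z<(1-\delta)\mu]\le e^{-\delta^2\mu/2}$.
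\end{lemma}

The next bound is needed only in Section~\ref{sec:near-optimal}.

\begin{lemma}[Read-2 bound, {\cite[Theorem 1.1]{GLSS15}}]
\label{lem:read-two}
Let $Z$ be a sum of at most $m$ Boolean functions of independent random variables,
where each variable is read by at most two of the functions. Then
$\Pr[Z\ge\E Z+a]\le e^{-a^2/m}$ for all $a>0$.
\end{lemma}

\section{Color trials with small palettes}
\label{sec:trial}

Our basic procedure takes an integer $x$ and a palette $P$, which is a set of
colors common to all participants. Colors are drawn from the whole of $P$, whether
or not they are still available.

\begin{algorithm}[H]
\caption{Procedure $\Trial(x,P)$, for an uncolored vertex $v$}
\begin{enumerate}
\item Draw $x$ colors from $P$, independently and uniformly, and send them to all
neighbors.
\item A color is \emph{blocked} for $v$ if a neighbor held it before this call, or
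if a neighbor with a smaller identifier drew it in this call. If some color drawn
by $v$ is not blocked, adopt one such color and announce it.
\end{enumerate}
\end{algorithm}

The coloring stays proper, since a color drawn by two adjacent vertices is blocked
for one of them. For the rest of the paper, let
\[X=\lceil\log n/\log\log n\rceil .\]
A color is sent as its position in $P$. If $|P|\le\poly(\log n)$ and $x\le X$, the
draws of a vertex occupy $O(\log n)$ bits, and a call takes $O(1)$ rounds of
\CONGEST.

Breaking ties by identifier lets us multiply failure probabilities, even for
adjacent vertices.

\begin{lemma}
\label{lem:joint}
Consider $t$ consecutive calls of $\Trial(x,P)$. Suppose that in each call,
whatever is drawn, at most $\beta|P|$ colors of $P$ are blocked for any uncolored
vertex. Then any $q$ vertices fixed in advance all remain uncolored with
probability at most $\beta^{txq}$.
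\end{lemma}

\begin{proof}
Reveal the draws call by call, and within a call in increasing order of
identifiers. When we reach a vertex, its blocked colors are already determined and
its own draws are fresh. It therefore fails with conditional probability at most
$\beta^x$. The event in question requires $tq$ specified failures.
\end{proof}

\section{\texorpdfstring{$(1+\epsilon)\Delta$}{(1+eps)Delta}-vertex coloring}
\label{sec:vertex}

The following theorem contains Theorem~4.1 of~\cite{HN21}.

\begin{theorem}
\label{thm:vertex}
Suppose that $\Delta\ge C\log n$ for a large enough constant $C$, and let
$K=\lfloor\min\{\Delta/\log n,\log n\}\rfloor$. Then a $(1+\epsilon)\Delta$-vertex
coloring can be computed w.h.p.\ in $O(\log^*n+\log_K\log n)$ rounds of \CONGEST.
This bound is always $O(\log\log n)$, and it is $O(\log^*n)$ when
$\Delta=\Omega(\log^{1+1/\log^*n}n)$.
\end{theorem}

We use the parameters
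\[
k=\Big\lfloor\frac{\Delta}{K\log n}\Big\rfloor,\qquad
\mu=\frac{\Delta}{k},\qquad
D=\lfloor(1+\epsilon)\mu\rfloor,\qquad
s=\lfloor\epsilon\mu\rfloor .
\]
They satisfy $K\log n\le\mu\le2K\log n$ and $\epsilon\mu/2\le s\le\mu$, as well as
$D\le2\mu$. The constant $r$ below is fixed in Lemma~\ref{lem:degree}.

\begin{algorithm}[H]
\caption{Vertex coloring for $\Delta\ge C\log n$}
\label{alg:main}
\begin{enumerate}
\item Each vertex joins one of $k$ classes, independently and uniformly, and
announces its class. Each class owns a main palette $P$ of $D+s$ colors and a
spare palette $P'$ of $s$ colors, and all these palettes are disjoint. The classes
run Steps 2 and 3 in parallel, each on its induced subgraph.
\item Set $x=1$. A \emph{phase} consists of $r$ calls of $\Trial(x,P)$, followed by
the update $x\leftarrow\min\{2^x,Kx,X\}$. Run phases until one has been run with
$x=X$.
\item Make $R=\lceil c\log_K\log n\rceil$ calls of $\Trial(X,P')$.
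\end{enumerate}
\end{algorithm}

After Step 1, neighbors and degrees are counted within a class. One lemma covers
every phase of Step 2.

\begin{lemma}
\label{lem:degree}
There is a constant $r$ with the following property. Let $x\ge1$ be an integer and
let $y=\min\{2^x,Kx\}$. Suppose that all degrees are at most $D$, and that either
$x=1$ or all uncolored degrees are at most $s/(2x)$. Then after $r$ calls of
$\Trial(x,P)$, w.h.p.\ all uncolored degrees are at most $s/(2y)$.
\end{lemma}

\begin{proof}
A colored neighbor blocks one color, and an uncolored neighbor blocks at most $x$.
So at most $D+(x-1)d\le D+s/2$ colors are blocked for a vertex of uncolored degree
$d$. Uncolored degrees never increase, so Lemma~\ref{lem:joint} applies to all $r$
calls with
\[\beta=\frac{D+s/2}{D+s}\le1-\frac{\epsilon}{12}.\]

Let $q=\lceil s/(2y)\rceil$. The two bounds $y\le2^x$ and $y\le Kx$ give,
respectively,
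\[
\frac{eD}{q}\le\frac{8ey}{\epsilon}\le\Big(\frac{16e}{\epsilon}\Big)^{x}
\qquad\text{and}\qquad
xq\ge\frac{s}{2K}\ge\frac{\epsilon}{4}\log n .
\]
By a union bound over sets of $q$ neighbors, a given vertex is left with $q$ or
more uncolored neighbors with probability at most
\[
\binom{D}{q}\beta^{rxq}\le\Big(\frac{eD}{q}\Big)^{q}\beta^{rxq}
\le\Big(\frac{16e}{\epsilon}\,\beta^{r}\Big)^{xq}.
\]
Choose $r$ so that $(16e/\epsilon)(1-\epsilon/12)^r\le2^{-4c/\epsilon}$. The
probability is then at most $n^{-c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
Algorithm~\ref{alg:main} uses $k(D+2s)\le(1+3\epsilon)\Delta$ colors, so we run it
with $\epsilon/3$ in place of $\epsilon$.

\emph{All vertices are colored.} By the Chernoff bound, a vertex has more than $D$
neighbors in its class with probability at most $e^{-\epsilon^2\mu/3}$. This is at
most $n^{-c}$ when $C$ is large enough. Lemma~\ref{lem:degree} now applies to the
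first phase, and its conclusion for each phase gives its hypothesis for the next.
The last phase has $x=X$ and $y=KX$, because $KX\le X\log n\le2^X$. Thus, w.h.p.,
every vertex enters Step 3 with at most $s/(2KX)$ uncolored neighbors.

Only those neighbors can ever draw or hold a color of $P'$, and each blocks at most
$X$ colors in a call. Apply Lemma~\ref{lem:joint} with $\beta=1/K$ and $q=1$. A
given vertex is uncolored after Step 3 with probability at most
$K^{-RX}\le(\log n)^{-cX}\le n^{-c}$.

\emph{Number of rounds.} Each palette has at most $3\mu\le6\log^2n$ colors and
$x\le X$ throughout, so each call takes $O(1)$ rounds. As $x$ grows from $1$ to $X$,
there are at most $\log^*X$ updates $x\leftarrow2^x$ and at most $\log_KX$ updates
$x\leftarrow Kx$. Steps 2 and 3 therefore make $O(\log^*n+\log_K\log n)$ calls.
Finally, if $\Delta=\Omega(\log^{1+1/\log^*n}n)$, then
$\log K=\Omega(\log\log n/\log^*n)$, and so $\log_K\log n=O(\log^*n)$.
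\end{proof}

\paragraph*{Lower $\Delta$}

Only $\Delta=O(\log n)$ remains. For this range we quote the two tools that
\cite{HN21} also relies on.

\begin{proposition}[Shattering; {\cite[Lemma 5.3]{BEPS16}}, reproved
in~\cite{GHMN26}]
\label{prop:shatter}
Consider a graph with at most $\poly(n)$ vertices and degrees at most $d$, where
$d\ge2$. In one iteration, every uncolored vertex proposes a uniformly random color
of $\{1,\dots,d+1\}$ that no neighbor holds, and keeps it unless a neighbor with a
larger identifier proposes it too. After $O(\log d)$ iterations, w.h.p.\ every
component of the uncolored subgraph has at most $\poly(d)\log n$ vertices.
\end{proposition}

\begin{proposition}[{\cite[Theorem 4.2]{GK21}}]
\label{prop:gk}
Consider a graph with at most $N$ vertices, in which each vertex has a list of more
colors from $\{1,\dots,Q\}$ than it has neighbors. Given an auxiliary proper
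coloring with $\poly(Q)$ colors, a proper coloring from the lists can be computed
deterministically in $O(\log^2Q\log N)$ rounds with $O(\log Q)$-bit messages.
\end{proposition}

The auxiliary coloring stands in for the identifiers, which the algorithm
of~\cite{GK21} needs for its initial call to Linial's color reduction~\cite{Lin92}.

\begin{theorem}
\label{thm:vertex-all}
For every $\Delta$, a $\lceil(1+\epsilon)\Delta\rceil$-vertex coloring can be
computed w.h.p.\ in $O(\log^3\log n)$ rounds of \CONGEST.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:vertex}, we may assume that $\Delta=O(\log n)$. We find a
$(\Delta+1)$-coloring. First compute an auxiliary coloring by $O(1)$ calls of
$\Trial(X,P)$ with $|P|=\lceil\log^3n\rceil$. This succeeds w.h.p.\ by
Lemma~\ref{lem:joint}, since at most $\Delta X\le|P|/\log n$ colors are blocked and
$(\log n)^{-X}\le1/n$. Next apply Proposition~\ref{prop:shatter}. Finally, apply
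Proposition~\ref{prop:gk} to each uncolored component, with the available colors as
lists, $Q=\Theta(\log n)$ and $N=\poly(\log n)$.
\end{proof}

\section{Edge coloring}

We first run Algorithm~\ref{alg:main} on the line graph. We then lower the number
of colors to $(1+\epsilon)\Delta$ with $O(1)$ rounds of preprocessing, and finally
treat small degrees.

\subsection{\texorpdfstring{$(2+\epsilon)\Delta$}{(2+eps)Delta}-edge coloring}

\begin{theorem}
\label{thm:line}
Suppose that $\Delta\ge C\log n$ for a large enough constant $C$. Then a
$(2+\epsilon)\Delta$-edge coloring can be computed w.h.p.\ in $O(\log\log n)$ rounds
of \CONGEST, and in $O(\log^*n)$ rounds when $\Delta=\Omega(\log^{1+1/\log^*n}n)$.
\end{theorem}

\begin{proof}
The line graph has at most $n^2$ vertices and degrees at most $2\Delta$, so the
analysis of Algorithm~\ref{alg:main} applies to it. We only have to implement
\Trial. The identifier of an edge is the sorted pair of identifiers of its
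endpoints. The endpoint with the larger identifier makes all random choices for the
edge, including its class, and sends them across the edge. Each vertex then knows
the classes, draws and colors of all its incident edges. For each such edge, it
sends the other endpoint $x$ bits that indicate which draws it sees blocked. Both
endpoints give the edge its first draw that neither sees blocked, if there is one.
A link carries only messages about its own edge, so a call takes $O(1)$ rounds.
\end{proof}

\subsection{\texorpdfstring{$(1+\epsilon)\Delta$}{(1+eps)Delta}-edge coloring}
\label{sec:near-optimal}

\begin{theorem}
\label{thm:edge}
Suppose that $\Delta\ge C\log n$ for a large enough constant $C$. Then a
$(1+\epsilon)\Delta$-edge coloring can be computed w.h.p.\ in $O(\log\log n)$ rounds
of \CONGEST, and in $O(\log^*n)$ rounds when $\Delta=\Omega(\log^{1+1/\log^*n}n)$.
\end{theorem}

Most color classes will be random matchings. One matching costs $O(1)$ bits per
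edge, so we can compute $\Theta(\log n)$ independent ones at a time. Fix a constant
$\eta\in(0,1/10)$.

\begin{lemma}
\label{lem:matching}
Let $F$ be a subgraph of $G$ with degrees at most $d$, where $d\ge C_1\log n$ is
known and $C_1=C_1(\eta)$ is a large enough constant. In $O(1)$ rounds with
$O(1)$-bit messages, we can compute a random matching $M$ of $F$ such that
$\Pr[e\in M]\ge(1-4\eta)/d$ for every edge $e$ of $F$.
\end{lemma}

\begin{proof}
Let $\lambda=1-\eta+\eta^2$, $d_t=\lambda^td$, $p_t=\eta/d_t$ and
$T=\lceil\eta^{-1}\ln(1/\eta)\rceil$. All vertices of $F$ start alive. Step $t$, for
$t=0,\dots,T-1$, is as follows.
\begin{enumerate}
\item Mark each edge between living vertices independently with probability $p_t$.
A marked edge joins $M$ if it touches no other marked edge.
\item The endpoints of marked edges die. Every other living vertex flips a coin and
stays alive with probability $\min\{1,(1-\eta)/(1-p_t)^j\}$, where $j$ is its number
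of living neighbors at the start of the step.
\end{enumerate}
The set $M$ is a matching, and each step needs $O(1)$ bits per edge.

Call step $t$ \emph{good} if all earlier steps are good and, at its start, every
vertex has at most $d_t$ living neighbors. Step $0$ is good. Condition on the
history before a good step $t$. Since $(1-p_t)^j\ge1-\eta$ for $j\le d_t$, each
living vertex survives with probability exactly $1-\eta$. Two adjacent living
vertices both survive with probability $(1-\eta)^2/(1-p_t)\ge(1-\eta)^2$. Each mark
affects the survival of two vertices, and each coin affects one. By
Lemma~\ref{lem:read-two}, a vertex keeps more than
$(1-\eta)d_t+\eta^2d_t=d_{t+1}$ living neighbors with probability at most
$e^{-\eta^4d_t}\le n^{-2}$, for $C_1$ large enough. So step $t+1$ is good with
conditional probability at least $1-1/n$.

Now fix an edge $e$. The probability that step $t$ is good and starts with both
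endpoints of $e$ alive is at least
$((1-\eta)^2-1/n)^t=(1-o(1))(1-\eta)^{2t}$. In that case, $e$ joins $M$ in step $t$
with probability at least $p_t(1-2d_tp_t)=(1-2\eta)p_t$. It joins in at most one
step, and $(1-\eta)^2/\lambda=1-\eta/\lambda$. Hence
\begin{align*}
\Pr[e\in M]
&\ge(1-o(1))\,\frac{1-2\eta}{d}\sum_{t<T}\eta\Big(1-\frac{\eta}{\lambda}\Big)^t\\
&=(1-o(1))\,\frac{1-2\eta}{d}\cdot\lambda\cdot
\Big(1-\Big(1-\frac{\eta}{\lambda}\Big)^T\Big).
\end{align*}
Each of the last two factors is at least $1-\eta$, and
$(1-2\eta)(1-\eta)^2>1-4\eta$. The bound follows for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Assign each edge independently and uniformly to one of
$k=\lfloor\Delta/(C\log n)\rfloor$ classes. By the Chernoff bound, w.h.p.\ every
class has degrees at most $D=(1+\eta)\Delta/k$, where $C\log n\le D\le4C\log n$. The
classes use disjoint links, so we process them in parallel, with disjoint sets of
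colors.

Within a class, let $F$ be the graph of uncolored edges. We maintain an upper bound
$d$ on its degrees, initially $d=D$. Let $m=\lfloor\eta^2D\rfloor$. While
$d\ge\eta D$, run the following \emph{batch}.
\begin{enumerate}
\item Compute $m$ independent matchings of $F$ by Lemma~\ref{lem:matching}, which
applies if $C\ge C_1/\eta$. Since $m=O(\log n)$, this takes $O(1)$ rounds in all.
\item Give each matching a new color. An edge in one or more of the matchings takes
the color of the first.
\item Decrease $d$ by $(1-7\eta)m$.
\end{enumerate}

We check that $d$ remains an upper bound w.h.p. There is nothing to prove for a
vertex $v$ that starts the batch with degree at most $d-m$ in $F$. Otherwise, reveal
the matchings one at a time. Before each, $v$ has at least $d-2m\ge(1-2\eta)d$ edges
of $F$ that lie in no earlier matching. The next matching contains at most one of
them, so it contains one with probability at least $(1-2\eta)(1-4\eta)\ge1-6\eta$.
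The number of edges colored at $v$ thus stochastically dominates a binomial variable
with parameters $m$ and $1-6\eta$. By the Chernoff bound, it is less than
$(1-7\eta)m$ with probability at most $e^{-\eta^2m/2}\le n^{-c}$.

As $d$ stays positive, there are at most $D/((1-7\eta)m)=O(1)$ batches, and they use
at most $D/(1-7\eta)$ colors. Summing over the classes, we have used at most
$(1+\eta)\Delta/(1-7\eta)$ colors, and each vertex has at most
$k\eta D\le2\eta\Delta$ uncolored edges. Theorem~\ref{thm:line}, with degree bound
$2\eta\Delta$, colors these with $6\eta\Delta$ new colors within the stated time.
The total is $(1+O(\eta))\Delta$ colors, which is at most $(1+\epsilon)\Delta$ for
$\eta$ small enough.
\end{proof}

\subsection{\texorpdfstring{$(2\Delta-1)$}{(2Delta-1)}-edge coloring}

\begin{theorem}
\label{thm:edge-all}
For every $\Delta$, a $(2\Delta-1)$-edge coloring can be computed w.h.p.\ in
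$O(\log^4\log n)$ rounds of \CONGEST. If $\Delta=\Omega(\log^{1+1/\log^*n}n)$, then
$O(\log^*n)$ rounds suffice.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:edge} with $\epsilon=1/2$, we may assume that
$\Delta=O(\log n)$. We run the algorithm from the proof of
Theorem~\ref{thm:vertex-all} on the line graph, whose degrees are at most
$2\Delta-2$. The auxiliary coloring takes $O(1)$ rounds, with \Trial{} implemented
as in Theorem~\ref{thm:line}. The rest consists of $O(\log^3\log n)$ rounds with
$O(\log\log n)$-bit messages between adjacent edges.

To simulate such a round, both endpoints of an edge keep a copy of its state. A
message between two edges, or a comparison of their identifiers, is computed by
their common endpoint. The two endpoints of each edge then exchange the at most
$2\Delta$ messages addressed to it. These total $O(\log n\log\log n)$ bits, so a
simulated round takes $O(\log\log n)$ rounds of \CONGEST.
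\end{proof}

\section{Other applications}

In a distance-2 coloring, any two vertices at distance at most two must have
different colors. Again, only the implementation of \Trial{} changes.

\begin{theorem}
If $\Delta^2=\Omega(\log^{1+1/\log^*n}n)$, then a distance-2 coloring with
$(1+\epsilon)\Delta^2$ colors can be computed w.h.p.\ in $O(\log^*n)$ rounds of
\CONGEST.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} on $G^2$, whose degrees are at most $\Delta^2$. Each
vertex $v$ sends its class, its draws and its adopted color to its neighbors in $G$.
In each call, every neighbor $u$ answers $v$ with $x$ bits. They indicate which
draws of $v$ are blocked by $u$ or by another neighbor of $u$. A call therefore
takes $O(1)$ rounds.
\end{proof}

\section{Conclusions}

For coloring with $(1+\epsilon)\Delta$ colors and
$\Delta=\Omega(\log^{1+1/\log^*n}n)$, independent samples sent in full are enough to
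reach $O(\log^*n)$ rounds in \CONGEST. Our argument depends on the freedom to divide
a common color space into palettes and to keep some of them unused. It does not
address arbitrary lists of colors, for which the sampling tools of~\cite{HNT22} were
designed.

\end{document}
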